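\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,palatino}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newtheorem{construction}{Construction}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\cir}{circ}
\newcommand{\NC}{\textsf{NC}}
\newcommand{\EWPM}{\textsf{EWPM}}

\title{Approximate Geometric Bipartite Matching in NC,\\ without Uncrossing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the parallel complexity of Euclidean minimum-weight perfect matching
between two sets of $n$ points in the plane. Bhore, Equbal, and Gurjar (2024)
proved that, for points on a polynomially bounded integer grid, the problem can
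be solved in \NC{} up to an additive error of $1/\poly(n)$. The core of their
proof is that, after a perturbation, the nearly optimal matchings together form
a planar graph.

We give a simpler proof that does not need this fact. We turn every crossing
into a vertex, and the triangle inequality shows that the resulting planar flow
problem has the same optimum. No perturbation, gap estimate for quadrilaterals,
or uncrossing is required. The only matching algorithm we quote is that of
Mulmuley, Vazirani, and Vazirani for graphs with a unique optimum.
\end{abstract}

\section{Introduction}

Whether perfect matchings can be found by fast deterministic parallel algorithms
is a classical question in derandomization. Mulmuley, Vazirani, and
Vazirani~\cite{MVV87} (MVV) showed that a minimum-weight perfect matching can be
found in \NC, that is, in polylogarithmic time with polynomially many
processors, provided that it is unique and the weights are polynomially bounded
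integers. Weights that make the optimum unique are called \emph{isolating}.
Random weights are isolating with good probability, and explicit ones are known
for planar bipartite graphs~\cite{DKR10,TV12}.

\paragraph{Geometric Bipartite Matching.}
Let $A$ and $B$ consist of $n$ points each in $\mathbb{R}^2$. Any $a\in A$ may
be matched to any $b\in B$, at a cost of $\|a-b\|$. Write $d(M)$ for the total
cost of a perfect matching $M$, and $w^*$ for the least such cost. The
Euclidean minimum-weight perfect matching problem with additive error $\delta$,
or $\delta$-\EWPM, asks for a perfect matching $M$ with $d(M)\le w^*+\delta$.

Bhore, Equbal, and Gurjar~\cite{BEG24} placed this problem in \NC{} when the
coordinates are polynomially bounded integers and $1/\delta\le\poly(n)$. Their
proof has four steps.
\begin{enumerate}[(1)]
\item Perturb the points so that no three are collinear.
\item Show that replacing the diagonals of a convex grid quadrilateral by two
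opposite sides saves an inverse polynomial amount of length.
\item Uncross pairs of nearly optimal matchings, by a case analysis on
alternating cycles, to show that the union of all such matchings is planar.
\item Round the distances, break ties with the planar isolation theorem of
Tewari and Vinodchandran~\cite{TV12}, and run the MVV algorithm.
\end{enumerate}
The first three steps serve only to produce a planar graph for the fourth.

\begin{question}\label{q}
Can one reach a planar problem without studying the structure of nearly optimal
matchings?
\end{question}

\subsection{Our Contribution}

We answer Question~\ref{q} positively, and obtain a new proof of the main
theorem of~\cite{BEG24}.

\begin{theorem}\label{thm:main}
For points in the grid $\{0,1,\dots,N\}^2$, the problem $\delta$-\EWPM{} is in
\NC{} whenever $N$ and $1/\delta$ are bounded by a polynomial in $n$.
\end{theorem}

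Section~\ref{sec:main} contains the proof. The idea is to draw all the segments
from $A$ to $B$, and to let a route switch from one segment to another wherever
they meet. This network is planar by construction. It contains every perfect
matching, and by the triangle inequality its additional routes are no cheaper.
This observation (Lemma~\ref{lem:flow}) takes the place of steps (1)--(3).

What remains is step (4), for flows instead of matchings. We prove the isolation
statement that it needs, rather than quoting it. The price is that the MVV
algorithm runs on an auxiliary graph, which is larger than the input by a
polynomial factor.

Collinear and repeated points are allowed throughout. Since we never need a
strict triangle inequality, the same proof gives Theorem~\ref{thm:main} for the
$\ell_p$ norm, for every fixed integer $p\ge1$ and for $p=\infty$.

\subsection{Related Work}

The conference version of~\cite{BEG24} considers $\ell_p$ distances for integers
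$p\ge2$. Both versions also give a lower bound on the precision needed to
recognize an exact optimum. That result is independent of
Theorem~\ref{thm:main}, and we do not revisit it.

Chatterjee, Ghosh, Gurjar, Raj, and Thierauf~\cite{CGGRT26} recently proved that
bipartite matching is in \NC, including the search problem with polynomially
bounded weights. This much more general result yields Theorem~\ref{thm:main}
after rounding. Its proof builds a decision criterion from subspace designs,
extends it to weights, and then passes to search. Kopparty and
Saraf~\cite{KS26} simplified the decision criterion. Closer to our route,
Sankowski~\cite{San18} placed planar minimum-cost flow with polynomially bounded
data in \NC, using his framework for weighted matching in general planar graphs.
His theorem could finish the proof after Lemma~\ref{lem:flow}, but the case we
need has a short direct argument. We use none of these three results.

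Our tools are known. Isolation by nonzero circulations comes
from~\cite{BTV09,DKR10}, and the use of signed area for this purpose is due to
Tewari and Vinodchandran~\cite{TV12}. Adding area weights below rounded
distances follows~\cite{BEG24}. The view of transportation as a flow in the
plane goes back to Beckmann~\cite{Bec52}. Subdividing segments at their
crossings is standard, and so is the encoding of unit-capacity flows as
bipartite matchings (see~\cite{KUW86}). Our contribution is to notice that these
tools make steps (1)--(3) unnecessary.

\section{Geometric Bipartite Matching}\label{sec:main}

In this section we prove Theorem~\ref{thm:main}. We first pass from matchings to
flows in a planar network. We then isolate one nearly optimal flow, and find it
with a single call to the MVV algorithm. By decreasing $\delta$, we may assume
that $1/\delta$ is an integer.

\begin{construction}\label{con}
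Draw the segment $ab$ for every $a\in A$ and $b\in B$. A \emph{node} is a
location that holds an input point, or at which two non-parallel segments meet.
Cut each segment $ab$ at all the nodes on it, and direct the pieces from $a$
towards $b$. These pieces are the \emph{arcs}. Pieces of different segments are
different arcs even if they coincide, and a segment of length zero has no arcs.
\end{construction}

Let $R$ be the set of arcs, and let $d(e)$ be the length of the arc $e$. A
function on arcs extends to sets of arcs by summation. There are $O(n^4)$ nodes,
so $k:=2n+|R|$ is polynomial in $n$. Give the $k$ members $x$ of $A$, $B$ and
$R$ distinct labels $i(x)\in\{1,\dots,k\}$. The network has two basic
properties.

\begin{enumerate}[(I)]
\item \emph{Two arcs either have the same pair of endpoints, or meet at most in
a common endpoint.} Indeed, a common point of non-parallel arcs is a node, and
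no arc has a node in its interior. Parallel arcs that meet lie on one line, and
each joins two consecutive nodes of that line.

\item \emph{Every node has the form $(x/q,\,y/q)$ with integers $x,y,q$ and
$1\le q\le 2N^2$.} For an input point, take $q=1$. For the intersection of $ab$
and $a'b'$, Cramer's rule gives $q=|\det(b-a,\,b'-a')|$.
\end{enumerate}

\subsection{From Matchings to Flows}

\begin{definition}
Let $F\subseteq R$ and let $v$ be a node. The set $\In_F(v)$ consists of the
points of $A$ at $v$ and the arcs of $F$ entering $v$. The set $\Out_F(v)$
consists of the points of $B$ at $v$ and the arcs of $F$ leaving $v$. We call
$F$ a \emph{flow} if $|\In_F(v)|=|\Out_F(v)|$ for all $v$. A \emph{linking} of
$F$ is a bijection $\sigma\colon A\cup F\to B\cup F$ that maps each $\In_F(v)$
onto $\Out_F(v)$.
\end{definition}

Thus $F$ has a linking if and only if it is a flow.

\begin{lemma}\label{lem:flow}
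There is a flow $F^*$ with $d(F^*)=w^*$. Conversely, from any flow $F$ and a
linking $\sigma$ of it, one can compute in \NC{} a perfect matching $M$ between
$A$ and $B$ with $d(M)\le d(F)$.
\end{lemma}

\begin{proof}
For $F^*$, take the arcs of the $n$ segments of an optimal matching.

For the converse, consider the sequence $a,\sigma(a),\sigma^2(a),\dots$ for each
$a\in A$. The map $\sigma$ is injective and takes no value in $A$, so these
sequences have no repetitions and are pairwise disjoint. Hence they end at
distinct points of $B$. Match each $a$ to the last term $b$ of its sequence. The
arcs in that sequence form a walk from $a$ to $b$, whose length is at least
$\|a-b\|$. Summing over $a$ gives $d(M)\le d(F)$. To compute $M$, set
$\sigma(b)=b$ for $b\in B$ and square $\sigma$ repeatedly,
$\lceil\log_2k\rceil$ times.
\end{proof}

\subsection{Weight scheme}

Let $Q=(2N^2)^3k^2$. For an arc $e$ from $u$ to $v$, define its rounded length
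and its tie-breaking weight by
\[
  L(e)=\big\lceil (k/\delta)\,d(e)\big\rceil,
  \qquad
  t(e)=\big\lfloor Q\det(u,v)\big\rfloor+i(e).
\]
Combine them into the positive integer weight
\[
  W(e)=T\cdot L(e)+t(e),
  \qquad\text{where } T=1+\sum_{f\in R}|t(f)|.
\]

By a \emph{cycle} we mean a simple cycle of the network with directions ignored;
two arcs with the same pair of endpoints form a cycle. Fix a direction in which
to traverse a cycle $Z$. The \emph{circulation} of a function $g$ on the arcs is
$\cir_g(Z)=\sum_{e\in Z}\pm g(e)$, with a plus sign for the arcs traversed
forwards and a minus sign for the others.

\begin{lemma}\label{lem:area}
Every cycle $Z$ has $\cir_W(Z)\ne0$.
\end{lemma}

\begin{proof}
We have $\cir_W(Z)\equiv\cir_t(Z)\pmod T$ and $|\cir_t(Z)|<T$, so it suffices to
show that $\cir_t(Z)\neq0$. Write $t(e)=Q\det(u,v)+r(e)$. Then
$i(e)-1<r(e)\le i(e)$, so the numbers $r(e)$ are distinct and lie in $(0,k]$.

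If $Z$ consists of two arcs $e$ and $f$, the determinants cancel, and
$\cir_t(Z)=\pm r(e)\pm r(f)\ne0$.

Otherwise $Z$ is a simple polygon by (I), and the shoelace formula for its area
gives
\[
  \cir_t(Z)=\pm\,2Q\cdot\mathrm{area}(Z)+\cir_r(Z).
\]
A simple polygon can be triangulated, so $Z$ encloses a nondegenerate triangle
whose corners are nodes. Write these corners as $(x_j/q_j,\,y_j/q_j)$, as in
(II). Twice the area of the triangle is a positive integer divided by
$q_1q_2q_3$, so $2Q\cdot\mathrm{area}(Z)\ge Q/(2N^2)^3=k^2$. On the other hand,
$Z$ has fewer than $k$ arcs, so $|\cir_r(Z)|<k^2$.
\end{proof}

\begin{lemma}\label{lem:unique}
Exactly one flow $F_0$ minimizes $W$, and it satisfies $d(F_0)\le w^*+\delta$.
\end{lemma}

\begin{proof}
Suppose that two different flows $F$ and $F'$ minimize $W$. Take the arcs of
$F'\setminus F$ together with the reversed arcs of $F\setminus F'$. In this
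nonempty directed graph, every node has equal indegree and outdegree, so there
is a simple directed cycle $Z$. The symmetric differences $F\triangle Z$ and
$F'\triangle Z$ are again flows, of weights $W(F)+\cir_W(Z)$ and
$W(F')-\cir_W(Z)$. By Lemma~\ref{lem:area}, one of these is below the minimum,
a contradiction.

Next, $W(F_0)\le W(F^*)$ and $|t(F_0)-t(F^*)|<T$. Since $L$ takes integer
values, it follows that $L(F_0)\le L(F^*)$. Therefore
\[
  (k/\delta)\,d(F_0)\le L(F_0)\le L(F^*)\le (k/\delta)\,w^*+k. \qedhere
\]
\end{proof}

\paragraph{Proof of the main theorem (Theorem~\ref{thm:main}).}
By Lemmas~\ref{lem:flow} and~\ref{lem:unique}, it is enough to compute $F_0$
together with a linking. Both come from one application of the following result.

\begin{theorem}[\cite{MVV87}]\label{thm:mvv}
There is an \NC{} algorithm which, given a graph with polynomially bounded
nonnegative integer edge weights that has exactly one perfect matching of
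minimum weight, outputs that matching.
\end{theorem}

Let $H$ be the bipartite graph with left side $A\cup R$ and right side
$B\cup R$, so that every arc has a copy on each side. It has two kinds of edges.
\begin{itemize}
\item The two copies of each arc are joined by an \emph{idle} edge of weight
$0$.
\item For each node $v$, every $x\in\In_R(v)$ on the left is joined to every
$y\in\Out_R(v)$ on the right. This edge has weight $k^3W(y)+i(x)\,i(y)$, where
$W(y)=0$ for $y\in B$.
\end{itemize}
The perfect matchings of $H$ correspond exactly to the pairs $(F,\sigma)$ of a
flow and a linking: $F$ is the set of arcs whose idle edge is unused, and
$\sigma$ is given by the non-idle edges of the matching. The weight of this
perfect matching is
\[
  k^3\,W(F)+\sum_{x\in A\cup F} i(x)\,i(\sigma(x)).
\]

The last sum lies in $[0,k^3)$, so a perfect matching of minimum weight has
$F=F_0$. Moreover, its linking reverses the order of the labels at every node.
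Otherwise some $x,x'\in\In_F(v)$ with $i(x)<i(x')$ would have images $y,y'$ with
$i(y)<i(y')$, and exchanging the images would lower the weight by
$\big(i(x')-i(x)\big)\big(i(y')-i(y)\big)>0$. This determines $\sigma$. Thus $H$
has a unique perfect matching of minimum weight, and it consists of $F_0$ and a
linking.

It remains to build $H$ in \NC. The arcs are obtained by intersecting all pairs
of segments and sorting the distinct nodes along each segment. The value $L(e)$
is the least nonnegative integer whose square is at least the rational number
$(k/\delta)^2d(e)^2$, and all candidates can be tested in parallel. The rest is
arithmetic on rational numbers of $O(\log n)$ bits. Since $L(e)\le 2Nk/\delta$
and $|t(e)|\le QN^2+k$, the weights of $H$ are polynomially bounded. So
Theorem~\ref{thm:mvv} finds $F_0$ and a linking, and Lemma~\ref{lem:flow} turns
them into a perfect matching $M$ with $d(M)\le d(F_0)\le w^*+\delta$. \qed

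\paragraph{Other norms.}
Lemma~\ref{lem:flow} uses only the triangle inequality and the additivity of
length along a segment, which hold for every norm. Beyond that, the norm matters
only in computing and bounding $L(e)$. For the $\ell_p$ norm with a fixed
integer $p\ge1$, compare $p$-th powers instead of squares. For $p=\infty$, the
length $d(e)$ is itself rational. In each case $0<d(e)\le2N$, so the same bounds
hold.

\section{Conclusion}

We proved that bipartite matching on a polynomially bounded grid in the plane,
with inverse polynomial additive error, is in \NC{} by making the instance
planar at the outset. No information about the shape of optimal or nearly
optimal matchings was needed. The argument is specific to two dimensions,
because Lemma~\ref{lem:area} relies on a cycle enclosing area. In three
dimensions the corresponding statement follows from~\cite{CGGRT26}, and it would
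be interesting to find an equally elementary proof there.

\end{document}
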